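\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\def\H{\mathbf{H}}\def\G{\mathbf{G}}\def\T{\mathbf{T}}\def\bS{\mathbf{S}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\u{\mathbf{u}}
\def\bv{\mathbf{v}}\def\w{\mathbf{w}}\def\p{\mathbf{p}}
\def\bz{\boldsymbol{\zeta}}\def\bxi{\boldsymbol{\xi}}
\def\E{\mathcal{E}}\def\Ex{\mathbb{E}}\def\Pr{\mathbb{P}}\def\R{\mathbb{R}}
\def\eps{\varepsilon}\def\dist{\operatorname{dist}}

\title{Universal Critical Exponents and a Scaling Law for\\
Sparse Reconstruction with a Fixed Measurement Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
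Basis Pursuit and the Elastic Net recover a random sparse vector from linear
measurements as long as its density $\rho$ stays below a critical value. The
critical exponents of this transition have been computed from the mean-field
equations of the Gaussian ensemble. We show that they can be studied for a single
deterministic matrix, with no mean-field solution. Our results cover a class of
symmetric signal distributions, and for Bernoulli--Gaussian signals they read as
follows. Let the kernel of an $M\times N$ matrix have dimension proportional to $N$
and be almost Euclidean, as it is under the restricted isometry property of linear
order. Then each algorithm has a sharp threshold $\rho_c$, and just above it the
noiseless Mean Squared Error is within constant factors of
$(\rho-\rho_c+N^{-1/2})^2$. If the matrix is also well conditioned, the typical
error under noise or regularization obeys an equation of state that involves only
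the linear susceptibility. This gives Widom's scaling law whenever the
susceptibility diverges as a power. That power is not universal. With
regularization strength $\lambda$, and outside the finite-size window, the typical
squared error at $\rho_c$ has order $\lambda^{4/3}$ for Gaussian matrices with any
well-conditioned covariance, while explicit ensembles realize every exponent
strictly between $1$ and $4/3$. The two algorithms share all these exponents,
contrary to an earlier prediction.
\end{abstract}

\section{Introduction}

A sparse vector $\x\in\R^N$ can be retrieved from $M<N$ measurements $\y=\H\x$ by
minimizing a convex penalty. Basis Pursuit~\cite{CDS} uses the $\ell_1$ norm, and
the Elastic Net~\cite{ZH} adds a quadratic term. As the fraction $\rho$ of non-zero
entries grows, both pass abruptly from perfect reconstruction to a phase with
positive error.

Ramezanali, Mitra and Sengupta~\cite{RMS} proposed to classify this transition by
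its critical exponents. They pointed out that correlations in $\H$ move the
threshold, and that a physicist would look for universality in the exponents
instead. For iid Gaussian matrices, and non-zero entries whose density behaves like
$|x|^\gamma$ at the origin, they expanded the cavity equations. They found that the
Mean Squared Error (MSE) grows with the power $2/(1+\gamma)$ of the distance to the
phase boundary. On the boundary, with $\gamma=0$ and regularization strength
$\lambda$, they predicted an MSE of order $\lambda^{4/3}$ for Basis Pursuit and
$\lambda$ for the Elastic Net. Whether these exponents survive a change of matrix
that moves the threshold was left open.

Rigorous results on the transition rest on solving a model, or on comparing it with
a solvable one. For iid Gaussian matrices one knows the location and shape of the
transition~\cite{ALMT,GNP}, the asymptotic risk~\cite{BM}, the noise
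sensitivity~\cite{DMM,TPH}, and the effect of small signal entries on low-noise
expansions~\cite{WMZ}. Correlated Gaussian designs have fixed point equations of
their own~\cite{CMW}, and their threshold depends on the covariance~\cite{Huang}.
Following the experiments of Donoho and Tanner~\cite{DT}, Gaussian formulas were
extended to independent entries~\cite{BLM,OT,HS}. Nearly deterministic designs were
treated in~\cite{DSL}, and Chen et al.~\cite{Chen} recently gave a deterministic
incoherence criterion for the Gaussian threshold. To our knowledge, no critical
exponent has been determined for matrices that have no mean-field description.

In this paper the matrix is fixed and only the signal is random. Our main
assumption is that $\ker\H$ has proportional dimension and that the $\ell_1$ and
$\ell_2$ norms are equivalent on it. This does not determine the threshold. For
symmetric signals that are Gaussian or bounded, we obtain three results.
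\begin{enumerate}
\item \emph{The growth exponent is universal} (Theorem~\ref{thm:main}). For every
such matrix, the noiseless MSE has exponent $2/(1+\gamma)$ when $-1<\gamma\le0$.
For the Elastic Net the exponent is $2$ when $\gamma\ge0$, and also for gapped
signals. The bounds are two-sided down to the critical point, where they give the
finite-size exponent. For Basis Pursuit with $\gamma>0$ our lower bound concerns a
higher moment of the error.
\item \emph{The equation of state is universal} (Theorem~\ref{thm:eos}). If $\H$
is also well conditioned, the typical error near the transition is determined up to
constants by the linear response at a reduced density.
\item \emph{The exponent of $\lambda$ depends on the matrix}
(Theorem~\ref{thm:classes}). For $\gamma=0$ it is $4/3$ for both algorithms and all
well-conditioned Gaussian covariances. Other ensembles in our class have a
continuum of smaller exponents.
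\end{enumerate}

Our method follows percolation theory, where Russo's formula~\cite{Russo} leads to
bounds on exponents~\cite{AB} and to scaling relations~\cite{Kesten} in unsolved
models. Sharp thresholds for arbitrary linear codes of large distance~\cite{TZ} are
a related precedent, and random thinning of the support is used in~\cite{Chen} to
obtain a recovery margin. The main new step here is a pair of differential
inequalities that match up to a constant, so that they fix exponents exactly.

\section{Notation and Paper Outline}

Matrices and vectors are in boldface. All norms and inner products are normalized
by $N$, whatever the length of the vector:
\[
\langle\u,\bv\rangle=\frac1N\sum_a u_av_a,\qquad
\|\u\|_p=\Big(\frac1N\sum_a|u_a|^p\Big)^{1/p},\qquad \|\u\|=\|\u\|_2 .
\]
Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means that
$X$ lies between $cY$ and $CY$. Constants depend only on the parameters
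$\kappa,g,\pi$ introduced below, unless stated otherwise. We always assume that $N$
exceeds such a constant. Minimizers are chosen measurably. We write $\Pr_\rho$ and
$\Ex_\rho$ for probability and expectation over a signal of density $\rho$.

Section~\ref{sec:form} sets up the problem and states the key proposition.
Section~\ref{sec:main} derives the results for a general matrix.
Section~\ref{sec:crit} turns to the scaling law and to universality classes, and
Section~\ref{sec:concl} concludes. The appendices prove the key proposition,
compute the susceptibility of two ensembles, and treat Basis Pursuit with
$\gamma>0$.

\section{Problem Formulation and Methods}\label{sec:form}

We observe $\y=\H\x+\bz$, where $\H\in\R^{M\times N}$ and the noise $\bz$ are
fixed. The estimate $\hat\x$ is any minimizer of
\begin{equation}\label{eq:est}
\frac1{2\lambda}\|\y-\H\hat\x\|^2+V(\hat\x),\qquad
V(\x)=\|\x\|_1+\frac g2\|\x\|^2 .
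\end{equation}
For $\lambda=0$ the first term stands for the constraint $\H\hat\x=\y$. Basis
Pursuit has $g=0$ and the Elastic Net has $g>0$. We put
\[
\hat\u=\hat\x-\x,\qquad \mathrm{MSE}=\Ex_\rho\|\hat\u\|^2,\qquad
h=\lambda+\|\bz\| .
\]
The quantity $h$ plays the role of an external field.

\begin{defn}[Admissible matrix]
The matrix $\H$ is \emph{$\kappa$-admissible} if $M\le(1-\kappa)N$, its $M$
singular values lie in $[\kappa,1/\kappa]$, and
\begin{equation}\label{eq:kashin}
\|\u\|_1\ge\kappa\|\u\|\qquad\text{for all }\u\in\ker\H .
\end{equation}
\end{defn}

Condition~\eqref{eq:kashin} says that the kernel is almost Euclidean. It holds for
some $\kappa$ whenever $\|\H\u\|\asymp\|\u\|$ on vectors with at most $cN$ non-zero
entries~\cite{KT,FR}. When $h=0$ only the kernel matters, so the condition on
singular values can then be dropped.

The entries of $\x$ are iid with law $(1-\rho)\delta_0+\rho\pi$. The law $\pi$ is
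symmetric, has no atom at $0$, and is Gaussian or compactly supported. Let
$F(t)=\pi([-t,t])$. We assume that, for some $\omega\in(0,1]$,
\begin{equation}\label{eq:omega}
\text{either}\quad F(t)\asymp t^\omega\ \text{ on }(0,1],
\qquad\text{or}\quad \omega=1,\ \ g>0,\ \ F(t)\le Ct .
\end{equation}
A density of order $|x|^\gamma$ with $-1<\gamma\le0$ has $\omega=1+\gamma$. For the
Elastic Net, $\gamma\ge0$ and gapped laws have $\omega=1$.

We split the cost into its linearization and a remainder. For $x_a\ne0$ let
$s_a=\operatorname{sgn}x_a$ and $v_a=s_a+gx_a$. Then
$V(\x+\u)-V(\x)=f_\x(\u)+R_\x(\u)$, where
\[
f_\x(\u)=\frac1N\sum_{x_a\ne0}v_au_a+\frac1N\sum_{x_a=0}|u_a|,\qquad
R_\x(\u)=\frac2N\sum_{x_a\ne0}(-s_au_a-|x_a|)_++\frac g2\|\u\|^2 .
\]
With $\ell(\u)=\|\H\u-\bz\|^2/2\lambda$, the error $\hat\u$ minimizes the convex
function $\ell+f_\x+R_\x$. Define
\[
L_r=\min_{\|\u\|=r}(\ell+f_\x),\qquad
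\E_r=\min_{\|\u\|=r}(\ell+f_\x+R_\x),\qquad
\Gamma=\min_{\u\in\ker\H,\ \|\u\|=1}f_\x(\u).
\]
We call $\Gamma$ the \emph{margin}. For $h=0$ we have $L_r=r\Gamma$.

\begin{prop}[Reduction to a radial problem]\label{prop:key}
Let $\H$ be $\kappa$-admissible. There is $\rho_c=\rho_c(\H,g,\pi)\in[c,1-c]$ such
that
\begin{equation}\label{eq:margin}
\Ex_\rho\Gamma\asymp\rho_c-\rho\qquad(0\le\rho\le1).
\end{equation}
There are also constants $\eps_0,K_0>0$, with
$I=[\rho_c-\eps_0,\rho_c+\eps_0]\subset[c,1-c]$, such that the following hold for
$r>0$, $r\ge K_0h$.
\begin{enumerate}
\item[(a)] For all $\rho$ and $t>0$,
$\ \Pr_\rho(|L_r-\Ex_\rho L_r|\ge trN^{-1/2})\le Ce^{-ct^2}$.
\item[(b)] For $\rho'\le\rho$ in $I$,
$\ \Ex_{\rho'}L_r-\Ex_\rho L_r\asymp(\rho-\rho')\,r$.
\item[(c)] For $\rho\in I$ and $r\le1$, $\ \E_r\ge L_r$ and
$\Ex_\rho(\E_r-L_r)\le Cr^{1+\omega}$.
\item[(d)] For $\rho\in I$ and $r\le1$,
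$\ \Pr_\rho(\E_r<\Ex_\rho L_r+cr^{1+\omega})\le C\exp(-cNr^{2\omega})$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:key}. From now on $\eps=\rho-\rho_c$. The
proposition is a Landau expansion with bounded coefficients: up to fluctuations,
$\E_r$ is $\Ex_{\rho_c}L_r$, minus a term of order $\eps r$, plus a term of order
$r^{1+\omega}$. To locate $\|\hat\u\|$ we use the following fact:
\begin{equation}\label{eq:uni}
\text{if $r'$ lies between $\|\hat\u\|$ and $r$, then }\ \E_{r'}\le\E_r .
\end{equation}
Indeed, the segment from $\hat\u$ to a minimizer on the sphere of radius $r$
crosses the sphere of radius $r'$, and the cost is convex. The same holds for $L_r$
with any global minimizer of $\ell+f_\x$.

\section{Main Results}\label{sec:main}

\subsection{The Noiseless Transition $(h=0)$}

\begin{theorem}[Universal exponent]\label{thm:main}
Let $\H$ be any $\kappa$-admissible matrix, let $(g,\pi)$ satisfy the assumptions
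of Section~\ref{sec:form}, and let $h=0$.
\begin{enumerate}
\item[(a)] With probability at least $1-Ce^{-cN\eps^2}$, the signal is the unique
minimizer of~\eqref{eq:est} if $\eps<0$, and is not a minimizer if $\eps>0$.
\item[(b)] For $0\le\eps\le\eps_0$,
\[
\mathrm{MSE}\asymp\big(\eps+N^{-1/2}\big)^{2/\omega}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $f_\x$ is the directional derivative of $V$ at $\x$. So $\x$ is the
unique minimizer if $\Gamma>0$, and is not a minimizer if $\Gamma<0$. Part (a)
follows from~\eqref{eq:margin} and Proposition~\ref{prop:key}(a).

\emph{Upper bound in (b).} The cost vanishes at $\u=0$, so by convexity
$\|\hat\u\|\ge r$ implies $\E_r\le0$. Since $\Ex_\rho L_r\ge-C\eps r$,
Proposition~\ref{prop:key}(d) gives
\[
\Pr_\rho(\|\hat\u\|\ge r)\le C\exp(-cNr^{2\omega})\qquad
\text{for }C\eps^{1/\omega}\le r\le1 .
\]
Also $\kappa\|\hat\u\|\le\|\hat\u\|_1\le2V(\x)$, so $\Ex_\rho\|\hat\u\|^4\le C$.
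This settles the case $C\eps^{1/\omega}>1$. Otherwise it shows, by Cauchy--Schwarz,
that $\{\|\hat\u\|\ge1\}$ contributes at most $Ce^{-cN}$ to the MSE. Integrating
the tail bound gives $\mathrm{MSE}\le C(\eps^{2/\omega}+N^{-1/\omega})$.

\emph{Lower bound in (b).} Put $\bar\eps=\eps+N^{-1/2}$. We claim that
\begin{equation}\label{eq:neg}
\Pr_\rho(\Gamma\le-c_1\bar\eps)\ge p_0
\end{equation}
for constants $c_1,p_0>0$. If $\eps\ge KN^{-1/2}$ with $K$ a large constant, the
probability is at least $1/2$ by~\eqref{eq:margin} and concentration. For smaller
$\eps$ let $\rho_1=\rho_c+KN^{-1/2}$. Cauchy--Schwarz applied to the likelihood
ratio gives, for any event $\mathcal A$,
\[
\Pr_{\rho_1}(\mathcal A)^2\le
\Big(1+\frac{(\rho_1-\rho)^2}{\rho(1-\rho)}\Big)^N\Pr_\rho(\mathcal A)
\le C\,\Pr_\rho(\mathcal A).
\]
This proves~\eqref{eq:neg}. Now take $C_1$ large and $r^\omega=c_1\bar\eps/2C_1$.
By Proposition~\ref{prop:key}(a),(c) and Markov's inequality, with probability at
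least $p_0/2$,
\[
-C_1\bar\eps\le\Gamma\le-c_1\bar\eps,\qquad
\E_r\le r\Gamma+C_1r^{1+\omega}\le-\tfrac12c_1\bar\eps r .
\]
The minimal cost is at most $\E_r$ and at least $\Gamma\|\hat\u\|$. On this event,
therefore, $\|\hat\u\|\ge c_1r/2C_1\ge c\,\bar\eps^{1/\omega}$.
\end{proof}

\begin{remark}
The threshold is not a function of $M/N$ in this class. For example, taking the
direct sum of $\H$ with an identity matrix changes $M/N$ but not $\rho_c$. The
exponents in Theorem~\ref{thm:main} do not depend on the matrix at all.
\end{remark}

\subsection{Noise and Regularization $(h>0)$}

Let $r_{\rm lin}(\x)$ be the least norm of a minimizer of the linearized cost
$\ell+f_\x$, with $r_{\rm lin}=\infty$ if there is none. Multiplying $(\lambda,\bz)$
by $t>0$ multiplies $r_{\rm lin}$ by $t$.

\begin{defn}[Susceptibility]
The susceptibility $\chi(\rho)\in[0,\infty]$ is the smallest median of
$r_{\rm lin}/h$ under $\Pr_\rho$.
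\end{defn}

Thus $\chi$ measures the first-order response to the field. It depends on the
direction of $(\lambda,\bz)$ but not on its size. It differs from the local
susceptibility of~\cite{RMS}, which is a response to a force on one coordinate. The
next theorem says that the size $\sigma$ of the true error solves, up to constants,
\[
\sigma=h\,\chi(\rho-A\sigma^\omega).
\]
The reason is that entries smaller than the error act like zeros. This lowers the
effective density by an amount of order $\sigma^\omega$.

\begin{theorem}[Equation of state]\label{thm:eos}
Let $\H$ be any $\kappa$-admissible matrix and let $(g,\pi)$ be as above. For each
$p>0$ there are $A,K\ge2$, depending only on $p,\kappa,g,\pi$, with the following
property. Suppose that
\[
K\max(h,N^{-1/(2\omega)})\le\sigma\le1/K,
\]
and that $\rho$ and $\rho'=\rho-A\sigma^\omega$ lie in $I$.
\begin{enumerate}
\item[(a)] If $h\chi(\rho')\ge\sigma$, then
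$\Pr_\rho(\|\hat\u\|\ge\sigma/K)\ge1-p$.
\item[(b)] If $h\chi(\rho')\le\sigma$, then
$\Pr_\rho(\|\hat\u\|\le K\sigma)\ge1-p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c_2\le C_2$ be the constants in Proposition~\ref{prop:key}(b). We write $C_p$
for constants that may depend on $p$, and we choose $K$ last. Note that
$N^{-1/2}\le\sigma^\omega$.

(a) Put $r=c_2\sigma/2C_2$. With $\Pr_{\rho'}$-probability at least $1/2$, the
convex function $\ell+f_\x$ has no minimizer of norm less than $\sigma$. Its
minimum over the ball of radius $\sigma$ is then attained on the boundary, so
$L_\sigma\le L_r$. By concentration,
$\Ex_{\rho'}(L_r-L_\sigma)\ge-C\sigma^{1+\omega}$. Hence
\[
\Ex_\rho(L_r-L_\sigma)\ge-C\sigma^{1+\omega}+A\sigma^\omega(c_2\sigma-C_2r)
=(c_2A/2-C)\,\sigma^{1+\omega}.
\]
By Proposition~\ref{prop:key}(a),(c), with probability at least $1-p$ we have
$\E_r-\E_\sigma\ge(c_2A/2-C_p)\sigma^{1+\omega}$. Fix $A$ so that this is positive.
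Then $\|\hat\u\|>r$ by~\eqref{eq:uni}.

(b) Put $r=K_1\sigma$ with $K_1>1$. With $\Pr_{\rho'}$-probability at least $1/2$
we have $r_{\rm lin}\le\sigma$, and then $L_\sigma\le L_r$. Concentration and
Proposition~\ref{prop:key}(b) give
$\Ex_\rho(L_r-L_\sigma)\ge-C_p\sigma^\omega r$. By parts (a), (c) and (d) of that
proposition, with probability at least $1-p$,
\[
\E_r-\E_\sigma\ge cr^{1+\omega}-C_p\sigma^\omega r
=(cK_1^\omega-C_p)\,\sigma^\omega r .
\]
This is positive for large $K_1$, and then $\|\hat\u\|<r$ by~\eqref{eq:uni}.
\end{proof}

\section{Critical Exponents}\label{sec:crit}

\subsection{The Scaling Law}

\begin{cor}\label{cor:widom}
In the setting of Theorem~\ref{thm:eos}, suppose that for some $b>0$ and some
cutoff $\eta_{\min}\ge N^{-1/2}$,
\begin{equation}\label{eq:power}
\chi(\rho_c-\eta)\asymp\eta^{-b}\qquad\text{for }\eta_{\min}\le\eta\le c .
\end{equation}
Let $\sigma$ be the positive root of
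\begin{equation}\label{eq:eos}
\sigma^\omega=\eps+(h/\sigma)^{1/b}.
\end{equation}
For each $p>0$ there is $K$, depending also on $b$ and the constants
in~\eqref{eq:power}, such that
\[
\Pr_\rho(\sigma/K\le\|\hat\u\|\le K\sigma)\ge1-p
\qquad\text{whenever }|\eps|+h\le1/K\text{ and }\sigma^\omega\ge K\eta_{\min}.
\]
\end{cor}

\begin{proof}
Put $\eta=\sigma^\omega-\eps>0$, so that $\sigma=h\eta^{-b}$. When $K$ is large,
$\sigma$, $\eta$ and $h/\sigma$ are small. Theorem~\ref{thm:eos} therefore applies
to any fixed multiple of $\sigma$. Choose $K_2\ge A^{1/\omega}$ so that the
constants in~\eqref{eq:power} lie in $[1/K_2,K_2]$.

For $\sigma_+=K_2\sigma$, the reduced density satisfies
$\rho_c-\rho'=A\sigma_+^\omega-\eps\ge\eta+\sigma^\omega$. Hence
$h\chi(\rho')\le\sigma_+$, which gives the upper bound.

For the lower bound put $\sigma_-=\sigma/K_2$ and
$\tau=A\sigma_-^\omega\le\sigma^\omega$. If $\eps\le\tau/2$, then
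$\rho_c-\rho'=\tau-\eps\in[\tau/2,\eta]$, so $h\chi(\rho')\ge\sigma_-$. If
$\eps>\tau/2$, use $4^{-1/\omega}\sigma_-$ instead. Then $\rho'\ge\rho_c+\tau/4$,
so $\Gamma<0$ with $\Pr_{\rho'}$-probability greater than $1/2$. On that event the
linearized cost is unbounded below, and so $\chi(\rho')=\infty$. In both cases
Theorem~\ref{thm:eos}(a) applies.
\end{proof}

The order parameter $\|\hat\u\|$ grows like $\eps^\beta$ at $h=0$, with
$\beta=1/\omega$. By~\eqref{eq:eos} it has order $h^{1/\delta}$ at $\eps=0$, with
$\delta=1+b\omega$. Thus
\[
b=\beta(\delta-1),
\]
which is Widom's relation~\cite{Widom}. The bound~\eqref{eq:apriori} below shows
that every admissible matrix has $\chi(\rho_c-\eta)\le C/\eta$ for
$\eta\ge CN^{-1/2}$. So the largest possible exponent is $b=1$.

\subsection{Universality Classes}

We now compute $b$ for two families. The matrices $\G,\G_1,\G_2$ have independent
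standard normal entries.

\emph{Correlated Gaussian ensemble.} Let $\H=N^{-1/2}\G\boldsymbol\Sigma^{1/2}$.
Here $M/N\in[\alpha_0,1-\alpha_0]$, and $\boldsymbol\Sigma$ is any covariance matrix
with spectrum in $[\alpha_0,1/\alpha_0]$, for a fixed $\alpha_0>0$. The pair
$(\lambda,\bz)\neq0$ is arbitrary but does not depend on $\G$.

\emph{Graded ensemble.} Fix $\nu\in(0,1)$, let $N=4k$ and $M=3k$, and put
\[
\H=\begin{pmatrix}N^{-1/2}\G_1&0\\ N^{-1/2}\mathbf D\G_2&\mathbf I_{2k}\end{pmatrix},
\qquad \mathbf D=\operatorname{diag}\big((i/2k)^{1/\nu}\big)_{1\le i\le2k},
\]
where $\G_1$ is $k\times2k$ and $\G_2$ is $2k\times2k$. Here we take $\lambda>0$
and $\bz=0$.

\begin{theorem}\label{thm:classes}
Let $(g,\pi)$ be as in Section~\ref{sec:form}. In either ensemble, with probability
tending to one, $\H$ is $\kappa$-admissible for a constant $\kappa$ and
satisfies~\eqref{eq:power} with $\eta_{\min}=C\sqrt{\log N/N}$ and
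\[
b=\frac12\quad\text{(correlated Gaussian)},\qquad
b=\frac1{1+\nu}\quad\text{(graded)}.
\]
The constants may depend on $\alpha_0$ or $\nu$. In particular
Corollary~\ref{cor:widom} applies with these values of $b$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The value $b=1/2$ agrees with the
noise-sensitivity formulas of~\cite{DMM,TPH}, which hold at a fixed distance from
the threshold. Table~\ref{tab} collects the exponents.

\begin{table}[ht]
\centering
\caption{Order of $\|\hat\u\|^2$. The first two rows hold in mean. The last two
hold in probability, in the range of Corollary~\ref{cor:widom}.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
Matrix & Input variables & Scaling & Case $\omega=1$\\
\hline
any admissible & $N^{-1/2}\le\eps\le\eps_0,\ h=0$ & $\eps^{2/\omega}$ & $\eps^2$\\
any admissible & $\eps=0,\ h=0$ & $N^{-1/\omega}$ & $N^{-1}$\\
correlated Gaussian & $\eps=0,\ h>0$ & $h^{4/(2+\omega)}$ & $h^{4/3}$\\
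graded & $\eps=0,\ \lambda>0,\ \bz=0$ & $\lambda^{2(1+\nu)/(1+\nu+\omega)}$
 & $\lambda^{2(1+\nu)/(2+\nu)}$\\
\hline
\end{tabular}
\end{table}

As $\nu$ runs through $(0,1)$, the last exponent runs through $(1,4/3)$. The cause
is the set of weakly coupled coordinates. A fraction of order $(\lambda/\sigma)^\nu$
of them feel an error smaller than $\lambda$, and their contribution dominates the
mean-field term.

\subsection{Elastic Net}

For $-1<\gamma\le0$, no exponent in Table~\ref{tab} depends on $g$. In particular,
with an iid Gaussian matrix and Gaussian non-zero entries, the Elastic Net has
exponent $4/3$ and not the value $1$ predicted in~\cite{RMS}.

\begin{remark}
The discrepancy can be traced to one step. In the notation of~\cite{RMS}, where
$\phi$ and $\Phi$ are the normal density and upper tail, the phase boundary is
$\alpha=A_0=A_2$ with
\[
A_0=2(1-\rho)\Phi(\tau)+\rho,\qquad
A_2=2(1-\rho)\{(1+\tau^2)\Phi(\tau)-\tau\phi(\tau)\}+\rho(1+c_g\tau^2).
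\]
The constant $c_g$ equals $1$ for Basis Pursuit. The prediction rests on the
statement that $dA_2/d\tau=2(A_2-A_0)/\tau$ fails for the Elastic Net. But both
sides equal $4(1-\rho)(\tau\Phi-\phi)+2\rho c_g\tau$, whatever the value of $c_g$.
\end{remark}

The algorithms do separate when small entries are rare. For $\gamma>0$ the Elastic
Net has $\mathrm{MSE}\asymp(\eps+N^{-1/2})^2$ by Theorem~\ref{thm:main}. The error
of Basis Pursuit rises more slowly past its own threshold, for every admissible
matrix.

\begin{prop}\label{prop:large}
Let $\H$ be $\kappa$-admissible and $g=h=0$. Replace~\eqref{eq:omega} by
$F(t)\asymp t^\omega$ on $(0,1]$ with $\omega>1$. Then Theorem~\ref{thm:main}(a)
holds, and for $0\le\eps\le\eps_0$,
\[
c\,\mathrm{MSE}^{1/2}\le(\eps+N^{-1/2})^{1/\omega}
\le C\big(\Ex_\rho\|\hat\u\|_{2\omega}^{2\omega}\big)^{1/(2\omega)}.
\]
\end{prop}

The proof is in Appendix~\ref{app:large}.

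\section{Conclusion and Summary of Results}\label{sec:concl}

Under~\eqref{eq:omega}, the growth exponent, the finite-size exponent and the form
of the equation of state are the same for all admissible matrices. The matrix
enters through the threshold and the susceptibility. The susceptibility exponent is
unchanged by well-conditioned Gaussian correlations, but it varies continuously
within the admissible class.

Several questions remain open. For Basis Pursuit we have not proved a matching
lower bound on the MSE itself when $\gamma>0$, and we have not treated gapped
signals. We do not know whether $b\ge1/2$ for every admissible matrix. Finally, the
theorems do not cover sequences of matrices for which the constant
in~\eqref{eq:kashin} tends to zero.

\appendix

\section{Reduction to a Radial Problem}\label{app:key}

We prove Proposition~\ref{prop:key}. Let $r>0$ and $r\ge h/\kappa$. The set
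$\{\|\u\|=r,\ \ell(\u)<\infty\}$ is then compact and non-empty. Let $\w=\w(\x)$
attain $L_r$. The function $f_\x$ is Lipschitz with constant
\[
\Lambda=\Big(\frac1N\sum_a(1+g|x_a|)^2\Big)^{1/2}\ge1,\qquad \Ex\Lambda^2\le C .
\]
For $0<\delta\le1$, let $\x^\delta$ be $\x$ with all entries of modulus at most
$\delta$ set to zero.

\subsection*{Step 1: Concentration}

As a minimum of affine functions, $L_r$ is concave in the vector
$(\mathbf1_{x_a=0},\,v_a\mathbf1_{x_a\ne0})_a\in\R^{2N}$. Its Lipschitz constant in
the unnormalized Euclidean norm is at most $r\sqrt{2/N}$. Talagrand's inequality
states that a concave $1$-Lipschitz function of independent, uniformly bounded
vectors has subgaussian tails, with constants independent of the
dimension~\cite{Tal}. This gives (a) when the $v_a$ are bounded, both for $\x$ and
for $\x^\delta$.

Otherwise $\pi$ is Gaussian. Write $v_a\mathbf1_{x_a\ne0}=e_a(1+g|X_a|)$, with
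$e_a\in\{0,\pm1\}$ and $X_a\sim\pi$ all independent. Given $(e_a)$, the variable
$L_r$ is $CrN^{-1/2}$-Lipschitz in $(X_a)$. Its conditional mean is concave in
$(\mathbf1_{e_a=0},e_a)_a$, and is $CrN^{-1/2}$-Lipschitz by Cauchy--Schwarz.
Gaussian concentration and Talagrand's inequality together give (a).

\subsection*{Step 2: Two differential inequalities}

Let the entries be iid with law $P_t=P_0+t(\pi'-\delta_0)$, along one of two paths.
On the \emph{density path}, $P_0=\delta_0$, $\pi'=\pi$ and $t=\rho$. On the
\emph{small-entry path}, $P_0$ is the law of $x^\delta_a$, $\pi'$ is $\pi$
conditioned on $[-\delta,\delta]$, and $0\le t\le\rho F(\delta)$. The second path
ends at the law of $x_a$. We claim that
\begin{align}
-\frac d{dt}\Ex L_r&\ge c\,\big(\Ex[\|\w\|_1+f_\x(\w)]\big)_+
 &&\text{on both paths},\label{eq:lower}\\
-\frac d{d\rho}\Ex L_r&\le Cr\rho^{-1/2}&&\text{on the density path}.\label{eq:upper}
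\end{align}
Write $\x^{a\to X}$ for $\x$ with entry $a$ replaced by $X$. Differentiating the
product measure gives Russo's formula
\[
-\frac d{dt}\Ex L_r=\sum_a\Ex\big[L_r(\x^{a\to0})-L_r(\x^{a\to X})\big],
\qquad X\sim\pi'\text{ independent of }\x .
\]

If $x_a\ne0$, using $\w(\x)$ as a competitor gives
$L_r(\x^{a\to0})-L_r(\x)\le(1+|v_a|)|w_a|/N$. On the density path the sum is
therefore at most
\[
\frac1{\rho N}\,\Ex\sum_{x_a\ne0}(1+|v_a|)|w_a|\le Cr\rho^{-1/2},
\]
by Cauchy--Schwarz. This is~\eqref{eq:upper}.

For~\eqref{eq:lower}, let $J$ be the linearized cost of the cavity signal
$\x^{a\to0}$. Let $m_a$ be the largest value of $|w'_a|$ over the minimizers $\w'$
of $J$ on the sphere. It does not depend on $x_a$. Use a minimizer attaining $m_a$
as a competitor for $\x^{a\to X}$. The new linear term has mean zero because $\pi'$
is symmetric, so
\begin{equation}\label{eq:m}
-\frac d{dt}\Ex L_r\ge\frac1N\sum_a\Ex m_a .
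\end{equation}

Next we show that
\begin{equation}\label{eq:exch}
|w_a|\le m_a\qquad\text{if }x_a=0\text{ or }v_aw_a>0 .
\end{equation}
The first case is the definition. In the second, suppose by symmetry that
$v_a\ge1$ and $w_a>0$. The linearized cost of $\x$ is $J(\u)+j(u_a)/N$, where
$j(u)=v_au-|u|$ is non-decreasing. Let $\w'$ minimize $J$ on the sphere. If
$w'_a\ge w_a$ we are done. Otherwise $j(w'_a)\le j(w_a)$, and the optimality of
$\w$ gives $J(\w)\le J(\w')$. Then $\w$ itself minimizes $J$, and again
$w_a\le m_a$.

On the support, $|w_a|+v_aw_a\le2(v_aw_a)_+$. So~\eqref{eq:exch} gives
\[
\|\w\|_1+f_\x(\w)\le\frac2N\sum_a(1+g|x_a|)\,m_a .
\]
Take expectations, use the independence of $m_a$ and $x_a$, and
apply~\eqref{eq:m}. This proves~\eqref{eq:lower}.

\subsection*{Step 3: The threshold}

Take $h=0$ and $r=1$. By~\eqref{eq:kashin} and~\eqref{eq:lower},
$-\frac d{dt}\Ex\Gamma\ge c(\kappa+\Ex\Gamma)_+$ on both paths. Hence
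$\mu(\rho)=\Ex_\rho\Gamma$ is non-increasing, with slope at most $-c$ wherever
$\mu\ge-\kappa/2$. By~\eqref{eq:upper},
$|\mu(\rho)-\mu(\rho')|\le C|\sqrt\rho-\sqrt{\rho'}|$.

We have $\mu(0)\ge\kappa$. At $\rho=1$, $-\Gamma$ is the norm of the projection of
$\bv$ on $\ker\H$. Its second moment is at least $\kappa$, so $\mu(1)\le-c$ by
concentration. Thus $\mu$ has a unique zero $\rho_c\in[c,1-c]$,
and~\eqref{eq:margin} holds. Fix $\eps_0$ so that $I\subset[c,1-c]$ and
$\mu\ge-\kappa/2$ on $I$.

\subsection*{Step 4: Adding the field}

Any $\u$ of norm $r$ is within $2\|\H\u\|/\kappa$ of a kernel vector of norm $r$,
as one sees by projecting and rescaling. Therefore
\begin{equation}\label{eq:near}
f_\x(\u)\ge r\Gamma-C\Lambda\|\H\u\|,\qquad \|\u\|_1\ge\kappa r-C\|\H\u\| .
\end{equation}
Let $\u_0$ be the least-norm solution of $\H\u_0=\bz$, so that
$\|\u_0\|\le h/\kappa$. Add to it a non-negative multiple of the vector attaining
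$\Gamma$, so as to reach norm $r$. This competitor gives
$L_r\le r\Gamma+C\Lambda h$. With~\eqref{eq:near} we get
$\ell(\w)\le C\Lambda(h+\|\H\w-\bz\|)$, and hence $\|\H\w\|\le C\Lambda h$. So
\begin{equation}\label{eq:spread}
L_r\ge f_\x(\w)\ge r\Gamma-C\Lambda^2h,\qquad \|\w\|_1\ge\kappa r-C\Lambda h .
\end{equation}
Insert this in~\eqref{eq:lower}. For $r\ge K_0h$ with $K_0$ large,
\begin{equation}\label{eq:slope}
-\frac d{dt}\Ex L_r\ge cr\qquad\text{wherever }\Ex\Gamma\ge-\kappa/2 .
\end{equation}
This covers the density path in $I$, and with~\eqref{eq:upper} it proves (b). Since
$\Ex\Gamma$ is non-increasing in $t$, it also covers the whole small-entry path
when $\rho\in I$.

We record one more consequence. The infimum of $\ell+f_\x$ is at most
$f_\x(\u_0)\le C\Lambda h$. If $\Gamma>0$, then by~\eqref{eq:spread} it is
attained, and every minimizer $\u$ satisfies
\begin{equation}\label{eq:apriori}
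\|\u\|\le C\Lambda^2h/\Gamma,\qquad \|\H\u\|\le C\Lambda h .
\end{equation}

\subsection*{Step 5: The remainder from above}

We have $0\le\E_r-L_r\le R_\x(\w)$. If $g=0$, choose $\w$ to depend only on the
signed support. Fix $a$ in the support, its sign, and all other entries. Let $y(t)$
be the value of $(-s_aw_a)_+$ when $|x_a|=t$. For $g=0$ it is constant. For $g>0$
the cost depends on $t$ only through the term $gts_au_a/N$. Adding the optimality
inequalities at two values of $t$ then shows that $y$ is non-decreasing.

Let $X\sim\pi$, and fix $t_0>0$ with $\Pr(|X|\ge t_0)\ge1/2$. Splitting according
to whether $|X|<t_0$,
\[
\Ex\big(y(|X|)-|X|\big)_+\le y(t_0)F(y(t_0))+t_0^{-\omega}\,\Ex y(|X|)^{1+\omega}
\le C\,\Ex y(|X|)^{1+\omega}.
\]
Here we used $F(t)\le Ct^\omega$ and $y(t_0)^{1+\omega}\le2\Ex y(|X|)^{1+\omega}$.
Summing over $a$ gives
\[
\Ex R_\x(\w)\le C\,\Ex\|\w\|_{1+\omega}^{1+\omega}+gr^2/2\le Cr^{1+\omega}.
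\]
This proves (c). It is the only step that needs $\omega\le1$.

\subsection*{Step 6: The remainder from below}

If $g>0$ and $\omega=1$, then $\E_r\ge L_r+gr^2/2$, and (d) follows from (a). In
all other cases $F(t)\asymp t^\omega$ and the $v_a$ are bounded. Put
$\delta=\theta r$ with $\theta$ a small constant. Let $n_\delta$ be the number of
entries with $0<|x_a|\le\delta$. For these entries use
$|x_a+u_a|\ge|u_a|-\delta$, and for the others use convexity. This gives
\[
\E_r(\x)\ge L_r(\x^\delta)-C\delta\,n_\delta/N .
\]
By~\eqref{eq:slope}, $\Ex L_r(\x^\delta)\ge\Ex L_r(\x)+c_3rF(\delta)$. By Step~1
and the Chernoff bound, outside an event of probability $C\exp(-cNF(\delta)^2)$,
\[
L_r(\x^\delta)\ge\Ex L_r(\x)+\tfrac12c_3rF(\delta),\qquad n_\delta\le2NF(\delta).
\]
Then $\E_r\ge\Ex L_r+(c_3/2-C\theta)\,rF(\theta r)$. Choosing $\theta$ small
proves (d). \qed

\section{Susceptibility of the Two Ensembles}\label{app:gauss}

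We prove Theorem~\ref{thm:classes} by the Gaussian comparison method
of~\cite{Gordon,Stojnic,TOH}. We use Gordon's inequality in the form given
in~\cite{TOH}. For compact index sets, a continuous function $\psi$, standard
Gaussian vectors $\bxi,\bxi'$ and any $t$,
\[
\Pr\Big(\min_\p\max_\y\{\langle\y,N^{-1/2}\G\p\rangle+\psi\}<t\Big)
\le2\,\Pr\Big(\min_\p\max_\y\{\|\p\|\langle\bxi,\y\rangle
-\|\y\|\langle\bxi',\p\rangle+\psi\}\le t\Big).
\]
Changing signs gives the corresponding bound for the upper tail of
$\max_\y\min_\p$.

Both ensembles have the form $\H=(N^{-1/2}\T\G\bS,\ \mathbf J)$. Here $\G$ is
$M\times n$, $\T=\operatorname{diag}(t_i)$, and $\mathbf J$ consists of the last
$m=N-n$ columns of $\mathbf I_M$. In the correlated case $m=0$, $\T=\mathbf I$ and
$\bS=\boldsymbol\Sigma^{1/2}$, and we set $\nu=1$. In the graded case $n=m=2k$,
$\bS=\mathbf I$ and $\T=\mathbf I_k\oplus\mathbf D$. A subscript $2$ denotes the
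last $m$ entries of a vector, and a subscript $1$ the rest.

We apply the standard singular value and restricted isometry estimates~\cite{FR} to
the upper left $(M-m)\times n$ block. With probability $1-Ce^{-cN}$ it is well
conditioned and has an almost Euclidean kernel, and $\G$ has operator norm at most
$C\sqrt N$. Then
\begin{equation}\label{eq:u2}
\|\u_2\|\le C(\|\u_1\|+\|\H\u\|),
\end{equation}
and the block triangular matrix $\H$ is admissible.

By homogeneity take $h=1$, and put $\eta_N=\sqrt{\log N/N}$. Call $\x$
\emph{regular} if $\Lambda\le C$, if $\x_1$ has at least $cN$ non-zero entries, and
if for each $\sqrt N\le j\le m$ at least $cj$ of the first $j$ entries of $\x_2$
vanish. Uniformly in $\rho\in[c,1-c]$, the signal is regular with probability
$1-o(1)$. We prove the following for a large constant $K$.

\medskip\noindent\textbf{Claim.} \emph{For each regular $\x$, with probability at
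least $1-N^{-3}$ over $\G$,}
\begin{equation}\label{eq:claim}
K\eta_N\le\Gamma\le1/K\quad\Longrightarrow\quad
r_{\rm lin}\asymp\Gamma^{-1/(1+\nu)} .
\end{equation}

The Claim implies the theorem. Given its support size, the law of $\x$ does not
depend on $\rho$. Apply Markov's inequality to each of the $N+1$ sizes. With
probability $1-O(1/N)$ over $\G$, and for all $\rho$ at once, the regular signals
violating~\eqref{eq:claim} have $\Pr_\rho$-probability at most $1/N$. At
$\rho=\rho_c-\eta$ with $C\eta_N\le\eta\le c$, Proposition~\ref{prop:key} gives
$\Gamma\asymp\eta$ with probability $1-o(1)$. So the median of $r_{\rm lin}$ has
order $\eta^{-1/(1+\nu)}$.

We now fix a regular $\x$ and take $\G,\bxi,\bxi'$ independent. The estimates below
hold outside an event of total probability at most $N^{-3}$.

\subsection*{Step 1: The auxiliary problem}

The function $f_\x$ is the support function of a box $Q_1\times Q_2$. Its sides are
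$\{v_a\}$ on the support and $[-1,1]$ elsewhere. For a large constant $B$, put
\[
Q=\bS^{-1}Q_1,\qquad Z=\{\z\in\R^M:-\z_2\in Q_2,\ \|\z\|\le B\},\qquad
q(\z)=\langle\z,\bz\rangle+\tfrac\lambda2\|\z\|^2,
\]
\[
W(\p,\z)=\langle\T\z,N^{-1/2}\G\p\rangle+\max_{\bv\in Q}\langle\bv,\p\rangle-q(\z).
\]
Since $\ell(\u)=\sup_\z\{\langle\z,\H\u\rangle-q(\z)\}$, we have
$(\ell+f_\x)(\u)\ge\max_ZW(\bS\u_1,\z)$. By Fenchel duality, $\inf(\ell+f_\x)$ is
the supremum of $-q(\z)$ over all $\z$ with $-\H^T\z\in Q_1\times Q_2$. Such $\z$
lie in $Z$ and satisfy $-q(\z)\le W(\p,\z)$ for all $\p$. So for every $r$,
\[
\inf(\ell+f_\x)\le\max_{\z\in Z}\min_{\|\p\|=r}W(\p,\z).
\]

Define $d(\tau)=(\Ex\dist^2(\tau\bxi',Q))^{1/2}$ and
\[
e(\z)=\langle\bxi,\T\z\rangle-d(\|\T\z\|),\qquad
\Psi(r)=\max_{\z\in Z}\{r\,e(\z)-q(\z)\}.
\]
The function $\Psi$ is convex. Because $Q$ has empty interior,
\[
\min_{\|\p\|=r}\Big\{\max_{\bv\in Q}\langle\bv,\p\rangle
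-\tau\langle\bxi',\p\rangle\Big\}=-r\dist(\tau\bxi',Q).
\]
Gaussian concentration on a grid gives $|\dist(\tau\bxi',Q)-d(\tau)|\le C\eta_N$
for all $|\tau|\le B$. It also gives $|\Psi(r)-\Ex\Psi(r)|\le Cr\eta_N$. Hence the
max--min of Gordon's auxiliary process is within $Cr\eta_N$ of $\Ex\Psi(r)$, and
its min--max is no smaller. The two forms of Gordon's inequality now yield
\begin{equation}\label{eq:sand}
\inf(\ell+f_\x)-C(1+r)\eta_N\ \le\ \Psi(r)\ \le
\inf_{\|\bS\u_1\|=r}(\ell+f_\x)+C(1+r)\eta_N .
\end{equation}
This holds for all $0\le r\le N$ at once. To see this, take a union bound over a
grid of mesh $1/N$, and note that $\Psi$ and $\max_ZW(\cdot,\z)$ are $C$-Lipschitz.

\subsection*{Step 2: Curvature}

Let $\bv_0$ be the point of the affine hull of $Q$ nearest to the origin. Let $k_1$
be the codimension of that hull. Regularity gives $k_1\ge cN$ and
$\|\bv_0\|\asymp1$. Decomposing orthogonally,
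\begin{equation}\label{eq:d}
d^2=d_0^2+d_1^2,\qquad d_0(\tau)=(\|\bv_0\|^2+k_1\tau^2/N)^{1/2},
\end{equation}
where $d_1\ge0$ is convex and depends only on $Q-\bv_0$. On $[-B,B]$ it follows
that $d''\ge d_0d_0''/d\ge c$, in the sense of distributions. Also $(d^2)''\le2$,
so $d''\le1/d\le C$. Since $d$ is even, $\y\mapsto d(\|\y\|)$ is strongly convex
with Lipschitz gradient on the ball of radius $B$. Its gradient is $\vartheta\y$,
where $\vartheta=d'(\|\y\|)/\|\y\|\asymp1$.

Let $\z^*$ maximize $e$ on $Z$. Put $e^*=e(\z^*)$ and $\bar e=\Ex e^*$, so that
$|e^*-\bar e|\le C\eta_N$. We have $d(\tau)\ge\tau\sqrt{n/N}-C$ and
$\|\bxi_1\|\le\sqrt{n/N}-c$. Thus $e(\z)\le C-c\|\z\|$ on $Z$, with constants
independent of $B$. For large $B$, therefore, $e^*\ge0$ implies $\|\z^*\|\le B/2$.

\subsection*{Step 3: Comparison with the margin}

The derivation of~\eqref{eq:sand} also applies with $\lambda=0$ and $\bz=0$, in
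which case $\Psi(1)=e^*$. The second inequality and~\eqref{eq:u2} give
$\bar e\le C(\Gamma_++\eta_N)$.

We claim that also $\Gamma\le C\theta$, where $\theta=C_3(\bar e_++\eta_N)$ and
$C_3$ is large. This is trivial if $\theta>1$. Otherwise translate $Q$ by
$\theta\bv_0$. By~\eqref{eq:d}, this lowers $e^*$ by at least $c\theta$. The first
inequality of~\eqref{eq:sand}, for the translated box, then gives a kernel vector
on which the modified support function is negative. The modification changes
$f_\x(\u)$ by at most $C\theta\|\u\|$, which proves the claim.

So under the hypothesis of~\eqref{eq:claim} we have $\bar e\asymp\Gamma$. We may
therefore assume that the deterministic number $\bar e$ lies in $[K'\eta_N,1/K']$
with $K'$ large. Then $e^*\asymp\bar e$, and it remains to show that
$r_{\rm lin}\asymp\bar e^{-1/(1+\nu)}$.

\subsection*{Step 4: The singular term}

Put
\[
\Delta(r)=\Psi(r)-re^*+q(\z^*)
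=\max_{\z\in Z}\{q(\z^*)-q(\z)-r(e^*-e(\z))\}\ge0 .
\]
We show that $\Delta(r)\asymp r^{-\nu}$ for each fixed $r\ge C$ with
$r^\nu\le N^{1/3}$. Below, $\vartheta$ is evaluated at $\T\z^*$.

\emph{Correlated case.} The maximizer is interior, so $\z^*=\bxi/\vartheta$ and
$e^*-e(\z)\asymp\|\z-\z^*\|^2$. Hence
$\Delta(r)\asymp\|\bz+\lambda\z^*\|^2/r$. Since
$|\langle\bz,\bxi\rangle|\le C\eta_N$ and $h=1$, this has order $1/r$.

\emph{Graded case.} Now $q(\z)=\|\z\|^2/2$. Call an index of $\z_2$ \emph{free} if
the corresponding signal entry is zero. The other entries of $\z_2$ are fixed on
$Z$. The first-order conditions say that $\z^*_1=\bxi_1/\vartheta$. For free $i$
they say that $t_iz_i^*$ is the projection of $\xi_i/\vartheta$ onto $[-t_i,t_i]$.

For the lower bound, consider the free indices with $t_i\le1/(8r)$ and
$1\le|\xi_i|\le2$. By regularity and the Chernoff bound, their number $n_r$ is at
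least $cNr^{-\nu}$. Each has $|z_i^*|=1$. Setting these entries to zero lowers $q$
by $n_r/(2N)$ and lowers $e$ by at most $n_r/(4rN)$. So
$\Delta(r)\ge n_r/(4N)\ge cr^{-\nu}$.

For the upper bound put $\delta_i=|z_i-z_i^*|$. Step~2 and the first-order
conditions give
\[
e^*-e(\z)\ge c\|\z_1-\z_1^*\|^2+\frac1N\sum_{i\text{ free}}
\big[(|\xi_i|-\vartheta t_i)_+\,t_i\delta_i+ct_i^2\delta_i^2\big].
\]
Also $q(\z^*)-q(\z)\le\langle\z^*,\z^*-\z\rangle$. For free $i$ we have
$|z_i^*|\le1$ and $\delta_i\le2$. Maximizing term by term,
\[
\Delta(r)\le\frac Cr+\frac CN\sum_{i>k}\min\Big(1,\frac1{rt_i^2}\Big)\,
\mathbf1\Big\{|\xi_i|\le Ct_i+\frac1{rt_i}\Big\}.
\]
The $i$th summand has mean at most $C\min(1,1/(rt_i))$, as one checks separately
for $rt_i^2\ge1$ and $rt_i^2<1$. By Hoeffding's inequality,
\[
\Delta(r)\le\frac Cr+C\int_0^1\min\Big(1,\frac1{rs^{1/\nu}}\Big)ds+C\eta_N
\le Cr^{-\nu}.
\]

\subsection*{Step 5: Locating the minimizer}

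Let $r_0=\bar e^{-1/(1+\nu)}$ and $r_\pm=K_1^{\pm1}r_0$. By Step~4,
$\Psi(r)+q(\z^*)\asymp r\bar e+r^{-\nu}$ at these three radii. Choose $K_1$ large,
and then $K'$ large. We obtain
\[
\Psi(r_\pm)-C(1+r_\pm)\eta_N>\Psi(r_0)+C(1+r_0)\eta_N ,
\]
with $C$ as in~\eqref{eq:sand}. The left side is a convex function of the radius,
and the inequality fails at $r_0$. So it holds at every radius outside
$(r_-,r_+)$.

By~\eqref{eq:apriori}, a minimizer $\u$ of $\ell+f_\x$ exists, and every minimizer
has $\|\bS\u_1\|\le N$ and $\|\H\u\|\le C$. Then~\eqref{eq:sand} forces
$r_-<\|\bS\u_1\|<r_+$. By~\eqref{eq:u2}, $\|\u\|\asymp r_0$. This proves the Claim.
\qed

\section{Basis Pursuit with Few Small Entries}\label{app:large}

We prove Proposition~\ref{prop:large}. Only part (c) of Proposition~\ref{prop:key}
used $\omega\le1$. So Theorem~\ref{thm:main}(a), the upper bound on the MSE,
and~\eqref{eq:neg} remain valid.

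Let $\z$ solve the dual problem, which maximizes $\langle\z,\x\rangle$ subject to
$\z\perp\ker\H$ and $|z_a|\le1$. For every minimizer $\hat\x$, we have
$z_a=\operatorname{sgn}\hat x_a$ whenever $\hat x_a\ne0$. Fix $a$ in the support,
its sign, and all other entries, and vary $t=|x_a|$. Comparing optimality at two
values of $t$ shows that $s_az_a$ is non-decreasing. So
$\mathcal T=\{t>0:z_a\ne s_a\}$ is an initial interval, possibly empty.

Let $t\in\mathcal T$ and $t'\ge t$. We claim that $-s_a\hat u_a\ge t$ when
$|x_a|=t'$. The cost $f_\x+R_\x$ depends on $t$ only through
$2(-s_au_a-t)_+/N$, which is non-increasing in $t$. If the claim failed, the
minimizer for $t'$ would have the same cost at $t$, and so would be a minimizer
there too. Its reconstructed entry would have sign $s_a$. This forces $z_a=s_a$,
contradicting $t\in\mathcal T$.

Let $t_0$ be as in Step~5 of Appendix~\ref{app:key}, and put
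$\tau=\min(\sup\mathcal T,t_0)$, with $\sup\emptyset=0$. Then $|\hat u_a|\ge\tau$
whenever $|x_a|\ge t_0$. Averaging over $|x_a|$ alone,
\[
\Pr(z_a\ne s_a)\le C\tau^\omega\le C\,\Ex|\hat u_a|^\omega .
\]
Now condition on the signed support $\mathbf s$, which determines $\Gamma$ and a
vector $\w$ attaining it. Since $\langle\z,\w\rangle=0$,
\[
-\Gamma=\langle\z,\w\rangle-f_\x(\w)
\le\frac2N\sum_{x_a\ne0}|w_a|\,\mathbf1\{z_a\ne s_a\}.
\]
Taking conditional expectations and using Cauchy--Schwarz,
\[
-\Gamma\le C\,\Ex\big[\|\hat\u\|_{2\omega}^{2\omega}\,\big|\,\mathbf s\big]^{1/2}.
\]
With~\eqref{eq:neg}, this gives
$\Ex_\rho\|\hat\u\|_{2\omega}^{2\omega}\ge c(\eps+N^{-1/2})^2$. \qed

\begin{thebibliography}{99}\small
\bibitem{AB} M. Aizenman, D. Barsky, Sharpness of the phase transition in
percolation models. Commun. Math. Phys. 108 (1987).
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy, J. Tropp, Living on the edge: phase
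transitions in convex programs with random data. Inf. Inference 3 (2014).
\bibitem{BLM} M. Bayati, M. Lelarge, A. Montanari, Universality in polytope phase
transitions and message passing algorithms. Ann. Appl. Probab. 25 (2015).
\bibitem{BM} M. Bayati, A. Montanari, The LASSO risk for Gaussian matrices. IEEE
Trans. Inf. Theory 58 (2012).
\bibitem{CMW} M. Celentano, A. Montanari, Y. Wei, The Lasso with general Gaussian
designs with applications to hypothesis testing. Ann. Statist. 51 (2023).
\bibitem{CDS} S. Chen, D. Donoho, M. Saunders, Atomic decomposition by basis
pursuit. SIAM J. Sci. Comput. 20 (1998).
\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, A projection criterion
for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.
\bibitem{DMM} D. Donoho, A. Maleki, A. Montanari, The noise-sensitivity phase
transition in compressed sensing. IEEE Trans. Inf. Theory 57 (2011).
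\bibitem{DT} D. Donoho, J. Tanner, Observed universality of phase transitions in
high-dimensional geometry, with implications for modern data analysis and signal
processing. Phil. Trans. R. Soc. A 367 (2009).
\bibitem{DSL} R. Dudeja, S. Sen, Y. M. Lu, Spectral universality in regularized
linear regression with nearly deterministic sensing matrices. IEEE Trans. Inf.
Theory 70 (2024).
\bibitem{FR} S. Foucart, H. Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser (2013).
\bibitem{GNP} L. Goldstein, I. Nourdin, G. Peccati, Gaussian phase transitions and
conic intrinsic volumes: Steining the Steiner formula. Ann. Appl. Probab. 27 (2017).
\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which
escape through a mesh in $\R^n$. Lecture Notes in Math. 1317, Springer (1988).
\bibitem{HS} Q. Han, Y. Shen, Universality of regularized regression estimators in
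high dimensions. Ann. Statist. 51 (2023).
\bibitem{Huang} H. Huang, LASSO risk and phase transition under dependence.
arXiv:2103.16035.
\bibitem{KT} B. Kashin, V. Temlyakov, A remark on compressed sensing. Math. Notes
82 (2007).
\bibitem{Kesten} H. Kesten, Scaling relations for 2D-percolation. Commun. Math.
Phys. 109 (1987).
\bibitem{OT} S. Oymak, J. Tropp, Universality laws for randomized dimension
reduction, with applications. Inf. Inference 7 (2018).
\bibitem{RMS} M. Ramezanali, P. P. Mitra, A. M. Sengupta, Critical behavior and
universality classes for an algorithmic phase transition in sparse reconstruction.
arXiv:1509.08995.
\bibitem{Russo} L. Russo, On the critical percolation probabilities. Z. Wahrsch.
Verw. Gebiete 56 (1981).
\bibitem{Stojnic} M. Stojnic, A framework to characterize performance of LASSO
algorithms. arXiv:1303.7291.
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities
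in product spaces. Publ. Math. IH\'ES 81 (1995).
\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi, The Gaussian min-max theorem
in the presence of convexity. arXiv:1408.4837.
\bibitem{TPH} C. Thrampoulidis, A. Panahi, B. Hassibi, Asymptotically exact error
analysis for the generalized $\ell_2^2$-LASSO. arXiv:1502.06287.
\bibitem{TZ} J.-P. Tillich, G. Z\'emor, Discrete isoperimetric inequalities and the
probability of a decoding error. Combin. Probab. Comput. 9 (2000).
\bibitem{WMZ} H. Weng, A. Maleki, L. Zheng, Overcoming the limitations of phase
transition by higher order analysis of regularization techniques. Ann. Statist. 46
(2018).
\bibitem{Widom} B. Widom, Equation of state in the neighborhood of the critical
point. J. Chem. Phys. 43 (1965).
\bibitem{ZH} H. Zou, T. Hastie, Regularization and variable selection via the
elastic net. J. R. Stat. Soc. B 67 (2005).
\end{thebibliography}

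\end{document}
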